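# Linear Quantile Regression under Arbitrary Noise and Covariates: A Polynomial-time Method and Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression when all that is known about the noise is that its conditional $\tau$-quantile is zero. For $\tau=1/2$ this covers every conditionally symmetric noise. Depth-based estimators attain the parametric rate in this model without further assumptions, but known algorithms for them take time exponential in the dimension $d$. We show that the model can be learned in polynomial time. Our method is online, outputs linear predictors, and lets an adaptive adversary choose both the covariates and the noise laws. Over $T$ rounds its average conditional quantile error is $\mathcal O\big(\sqrt{d\log(RT/\rho)/T}\big)$, where $R$ bounds the norm of the regressor and $\rho$ is the resolution at which predictions are judged. We need no moment, density, conditioning, spreadness or small-ball condition. A lower bound determines the minimax error up to a universal constant at all sufficiently fine resolutions, including its dependence on $\tau$ and on the logarithm. As consequences, we obtain guarantees for regression with unknown noise scales and with a majority of outliers, under arbitrary covariates. For independent samples we give a second polynomial-time method, whose sample complexity depends on neither $R$ nor $\rho$.

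## 1 Introduction

Quantile regression is a basic tool for prediction under heavy-tailed and heteroskedastic noise, e.g., Koenker and Bassett (1978). In its linear form, a covariate $x\in\mathbb R^d$ and a label $y\in\mathbb R$ satisfy

$$\mathbb P\big(y<\langle w^\star,x\rangle\mid x\big)\le\tau\le\mathbb P\big(y\le\langle w^\star,x\rangle\mid x\big),\tag{1}$$

where $\tau\in(0,1)$ is known and $w^\star\in\mathbb R^d$ is not. For $\tau=1/2$, model (1) includes symmetric noise without a mean, symmetric outliers that affect almost all labels, and Massart noise. The scale and shape of the noise may vary arbitrarily with $x$.

Under (1) alone, $w^\star$ cannot be estimated at any uniform rate. One can still ask that a prediction $q$ be at the right *level*, meaning that $\mathbb P(y\le q\mid x)$ is close to $\tau$ for most $x$. We call the discrepancy the *quantile error*. It is the conditional coverage error of predictive inference. For symmetric noise, it measures the prediction error against the local size of the noise.

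Statistically, this goal needs no further assumptions. Consider minimizing

$$\sup_{u\in\mathbb R^d}\frac1n\sum_{i=1}^n\big(\mathbf 1\{y_i\le\langle w,x_i\rangle\}-\tau\big)\,\mathrm{sign}\langle u,x_i\rangle$$

over $w$, which is a form of the deepest fit of Rousseeuw and Hubert (1999). For continuous noise, the population objective vanishes at $w^\star$, and the choice $u=w-w^\star$ shows that it dominates the mean quantile error of $w$. Uniform convergence therefore gives error $\mathcal O(\sqrt{d/n})$ for every distribution of the covariates. However, known algorithms for deepest fits take time exponential in $d$. The usual convex alternative can have constant error at every sample size, even with bounded, well-conditioned covariates in the plane (Section 4). This paper asks whether the guarantee of depth can be obtained in polynomial time, and shows that it can, up to a logarithmic factor.

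**Table 1.** Average quantile error after $T$ observations from model (1).

| Method | Covariates | Noise | Poly. time | Error |
|---|---|---|---|---|
| Regression quantiles, e.g., Belloni and Chernozhukov (2011) | i.i.d., eigenvalue and moment conditions | density bounded above, and below at the quantile | yes | $\widetilde{\mathcal O}(\sqrt{d/T})$, constants depend on the conditions |
| Online gradient descent† | adversarial, in the unit ball | density at most $M$ | yes | $\mathcal O(\sqrt{MR}\,T^{-1/4})$ |
| Deepest fit | i.i.d., arbitrary | continuous | not known | $\mathcal O(\sqrt{d/T})$ |
| This paper, Theorem 1 | adversarial, arbitrary | arbitrary | yes | $\mathcal O(\sqrt{d\log(RT/\rho)/T})$ |
| This paper, Theorem 4 | i.i.d., arbitrary | arbitrary | yes | $\mathcal O((d^7/T)^{1/4})$ |

† This follows from the regret bound of Zinkevich (2003), since quantile error $\epsilon$ forces excess pinball loss at least $\epsilon^2/(2M)$.

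**Literature Review.** Regression depth is studied by Rousseeuw and Hubert (1999), Van Aelst et al. (2002) and Gao (2020). Efficient regression without noise moments has mostly been analyzed under conditions on the design. Pesme and Flammarion (2020) assume Gaussian covariates. d'Orsi et al. (2021) obtain the optimal squared error for designs whose column span is *spread*, and Chen and d'Orsi (2022) show that this condition cannot simply be dropped for that metric. The adaptive guarantees of Compton and Schramm (2026) assume conditioning and small-ball properties. Norman et al. (2023) and Diakonikolas et al. (2023) allow general bounded covariates. They require noise independent of the covariates, and their bounds are polynomial in the range of the signal. Chen et al. (2021) allow adversarial covariates under Huber contamination, with moment conditions on the clean noise.

In predictive inference, non-trivial conditional coverage is impossible without a model (Barber et al., 2021). Model-free methods instead control coverage on average over time (Gibbs and Candès, 2021) or over a linear class of reweightings (Gibbs et al., 2025). Areces et al. (2025) obtain conditional guarantees for linear quantiles, under additional conditions on the data process.

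The closest distribution-free result is due to Diakonikolas, Park and Tzamos (2021). They recover a linear function from independent samples when each label is *exactly* correct with probability above $1/2$, which is a special case of (1). The closest algorithm is due to Paes Leme et al. (2022), who predict with the centroid of a log-concave density in contextual search and bound the absolute error. Like them, we use continuous multiplicative weights, whose analysis and implementation go back to Cover (1991), Kalai and Vempala (2002) and Hazan et al. (2007). Weighting an observation by its inverse uncertainty is used by He et al. (2022) to limit the effect of corruptions in linear bandits. Our main observation is that such a weighting turns regret in a convex loss into a bound on the quantile error, which is neither convex nor continuous (Lemma 3.2).

**Contributions.**

1. We give a polynomial-time online method for model (1) with the parametric rate, in expectation and with high probability. To the best of our knowledge, no polynomial-time method was known to learn this model without further distributional conditions, even from independent samples.
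2. We prove a matching lower bound. In particular, the logarithm of the resolution is necessary in the online setting.
3. For arbitrary covariates, we bound the prediction error relative to unknown, arbitrarily varying noise scales. When some labels are exact, we obtain a mistake bound linear in $d$.
4. For independent samples, we remove all dependence of the sample size on $R$ and $\rho$, at the price of a larger polynomial in the dimension and the inverse accuracy.
5. We extend the online guarantee to data that satisfy (1) only approximately.

**Paper Organization.** Section 2 describes the setting and the method, and Section 3 states the guarantees. Section 4 gives an instance on which classical quantile regression fails. Section 5 concludes. All remaining proofs are in the Appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$ and $v=\tau(1-\tau)$. The Euclidean norm is $\|\cdot\|$, the centered ball of radius $R$ is $\mathcal B_R$, and $\|x\|_\Sigma=(x^\top\Sigma x)^{1/2}$. The letters $c,C$ denote positive universal constants. Running time counts arithmetic operations on real numbers.

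## 2 Proposed Framework

In round $t\in[T]$, an adversary who sees the whole past chooses a covariate $x_t\in\mathbb R^d\setminus\{0\}$. The learner predicts $\hat q_t$. The adversary then chooses a law $P_t$ on $\mathbb R$, hidden from the learner, and the learner observes $y_t\sim P_t$. Let $\mathcal F_t$ be the $\sigma$-field of everything that precedes the draw of $y_t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

Fix a resolution $\rho\in(0,R]$ and put $\rho_t=\rho\|x_t\|$. The quantile error of a prediction $q$ is

$$\mathrm{err}_t(q)=\mathrm{dist}\Big(\tau,\ \big[P_t(y<q-\rho_t),\ P_t(y\le q+\rho_t)\big]\Big).\tag{2}$$

Thus $\mathrm{err}_t(q)\le\epsilon$ says that some point within $\rho_t$ of $q$ is a quantile of $P_t$ at a level within $\epsilon$ of $\tau$. Our bounds depend on $\rho$ only through its logarithm.

The method uses the pinball loss $\ell(q;y)=(1-\tau)(q-y)_++\tau(y-q)_+$ and maintains a log-concave density $\mu_t$ on $\mathcal B_R$. Let $m_t(x)$ and $\sigma_t(x)$ be the mean and standard deviation of $\langle w,x\rangle$ for $w\sim\mu_t$. We need only coarse estimates of them, namely a vector $w_t$ and a matrix $\Sigma_t$ such that

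$$|\langle w_t,x\rangle-m_t(x)|\le\sigma_t(x)/16,\qquad\sigma_t(x)\le\|x\|_{\Sigma_t}\le2\sigma_t(x),\qquad\text{for all }x\in\mathbb R^d.\tag{3}$$

> **Algorithm 1** Normalized exponential weights
>
> **Require:** level $\tau$, radius $R$, resolution $\rho$, step-size $\eta\in(0,1/5]$. Let $\mu_1$ be uniform on $\mathcal B_R$.
>
> For $t=1,\dots,T$:
> 1. Compute $w_t$ and $\Sigma_t$ satisfying (3).
> 2. Receive $x_t$, predict $\hat q_t=\langle w_t,x_t\rangle$, and observe $y_t$.
> 3. Set $\lambda_t=\|x_t\|_{\Sigma_t}+\rho_t$ and $\mu_{t+1}(w)\propto\mu_t(w)\exp\big(-\eta\,\ell(\langle w,x_t\rangle;y_t)/\lambda_t\big)$.

*Remark 1.* Step 1 can be carried out with failure probability $\delta$ in time $\mathrm{poly}(d,T,\log(R/\rho),\log(1/\delta))$, by Fact 2 in Appendix B. In the analysis we replace any failed output by the exact mean and covariance, so that (3) always holds. The real and the modified runs coincide with probability at least $1-T\delta$. With $\delta=T^{-2}$, each cumulative bound in expectation below changes by at most one.

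*Remark 2.* The role of $\lambda_t$ is the following. The derivative of the expected pinball loss is the signed quantile error. Suppose that $\hat q_t$ has error $\epsilon$. A constant fraction of the mass of $\mu_t$ lies beyond $\hat q_t$, on the side away from the true quantile, at a distance of order $\sigma_t(x_t)$. That mass has excess loss at least of order $\epsilon\,\sigma_t(x_t)$. Dividing by $\lambda_t$ makes this signal of order $\epsilon$, and keeps the spread of the loss under $\mu_t$ bounded. Neither statement involves the scale of the noise.

## 3 Theoretical Guarantees

Subsection 3.1 states the model and decomposes the loss. Subsection 3.2 gives the upper and lower bounds, and Subsection 3.3 treats approximately specified models.

### 3.1 Preliminaries

**Assumption 1.** There is a fixed $w^\star\in\mathcal B_R$ such that, in every round, $q_t^\star=\langle w^\star,x_t\rangle$ is a $\tau$-quantile of $P_t$, i.e., $P_t(y<q_t^\star)\le\tau\le P_t(y\le q_t^\star)$.

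**Example 1.** Let $y_t=q_t^\star+z_t$, with $z_t$ conditionally symmetric. Then Assumption 1 holds with $\tau=1/2$. For instance, $z_t$ may be Gaussian or Cauchy, with a scale chosen by the adversary.

**Example 2.** Let $y_t=q^\star_t$ with probability at least $1/2+\alpha$, with $y_t$ arbitrary otherwise (Massart noise). Alternatively, let $z_t$ in Example 1 vanish with probability at least $2\alpha$. Both models satisfy Assumption 1 with $\tau=1/2$.

Choose an $\mathcal F_t$-measurable $\theta_t\in[0,1]$ for which

$$\chi_t=\mathbf 1\{y_t<q_t^\star\}+\theta_t\mathbf 1\{y_t=q_t^\star\}$$

has conditional mean $\tau$. This is possible by Assumption 1. Define $\xi_t=\chi_t-\tau$ and

$$b_t(q)=(1-\chi_t)(q-y_t)_++\chi_t(y_t-q)_+,$$

$$\omega_t(q)=(1-\chi_t)\mathbf 1\{y_t<q-\rho_t\}+\chi_t\mathbf 1\{y_t>q+\rho_t\}.$$

**Lemma 3.1.** *Let Assumption 1 hold. Then:*

1. *$|\xi_t|\le1$, $\mathbb E_t\xi_t=0$ and $\mathbb E_t\xi_t^2\le v$.*
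2. *The function $b_t$ is convex and non-negative, $b_t(q_t^\star)=0$, and $\ell(q;y_t)-\ell(q_t^\star;y_t)=\xi_t(q-q_t^\star)+b_t(q)$ for all $q$.*
3. *$\omega_t(q)\in[0,1]$ and $\mathbb E_t\,\omega_t(q)=\mathrm{err}_t(q)$ for all $q$.*

*Remark 3.* Part 2 is a version of the identity of Knight (1998). Passing observations through a bounded monotone map, so that only a bounded martingale difference enters the analysis, is the technique behind the results of Polyak and Tsypkin (1979) and the moment-free bounds of Armacki et al. (2024). Their bounds involve constants that depend on the noise density near zero. The normalization in Algorithm 1 removes such constants.

### 3.2 Main Results

Put $D=1+d\log(RT/\rho)$ and define the potential

$$\Phi_t=D+\log\int\exp\Big(-\eta\sum_{s=1}^t\frac{\ell(\langle w,x_s\rangle;y_s)-\ell(q_s^\star;y_s)}{\lambda_s}\Big)\mu_1(w)\,dw.$$

Write $m_t=m_t(x_t)$ and $\sigma_t=\sigma_t(x_t)$. Let $\varsigma_t=1$ if $\hat q_t\ge q_t^\star$ and $\varsigma_t=-1$ otherwise, and set

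$$g_t=\min\big\{1,\ b_t(\hat q_t+\varsigma_t\sigma_t/16)/\lambda_t\big\}.$$

The next two lemmas are deterministic. They hold for any labels, any $w^\star\in\mathcal B_R$ and any $\theta_t\in[0,1]$.

**Lemma 3.2.** *In every round, $g_t\ge\omega_t(\hat q_t)/32$ and*

$$\Phi_t-\Phi_{t-1}\le-\eta\,\xi_t\frac{m_t-q_t^\star}{\lambda_t}+6\eta^2\xi_t^2\frac{\sigma_t^2}{\lambda_t^2}-\frac{\eta g_t}{16}.$$

**Lemma 3.3.** *We have $\Phi_0=D$. For all $t\in[T]$, $\Phi_t\ge0$ and $|m_t-q_t^\star|\le(2+\Phi_{t-1})\lambda_t$.*

For the high-probability bound we use the *$K$-fold version* of Algorithm 1. It runs $K$ copies and predicts the median of their predictions. In each round it updates a single copy, chosen uniformly at random after the label is revealed.

**Theorem 1.** *Let Assumption 1 hold.*

1. *With $\eta=\min\{1/5,\sqrt{D/(6vT)}\}$, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T\mathrm{err}_t(\hat q_t)\le C\big(\sqrt{vDT}+D\big).$$
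2. *Let $\beta\in(0,1)$, let $K$ be the least odd integer with $K\ge2\log_2(6/\beta)$, and put $N=\lceil2T/K\rceil+K$. With $\eta=\min\{1/5,\sqrt{D/(6vN)}\}$, the $K$-fold version satisfies, with probability at least $1-\beta$,*
$$\sum_{t=1}^T\mathrm{err}_t(\hat q_t)\le C\big(\sqrt{vDTK}+K(D+K)\big).$$

*Remark 4.* The errors are non-negative, so over-coverage in one round cannot cancel under-coverage in another. The bound $\hat q_t+\rho_t$ covers $y_t$ with conditional probability at least $\tau-\mathrm{err}_t(\hat q_t)$. If $\|x_t\|\le1$ and $P_t$ has density at most $M$, then $|P_t(y\le\hat q_t)-\tau|\le\mathrm{err}_t(\hat q_t)+M\rho$. Taking $\rho=\min\{R,1/(MT)\}$ then improves the second row of Table 1 from $T^{-1/4}$ to $T^{-1/2}$ for fixed $d$, and makes the dependence on $MR$ logarithmic.

In the *i.i.d. setting*, the pairs $(x_t,y_t)$ are independent copies of a pair $(x,y)$ satisfying (1), and $P_t$ is the conditional law of the label. We write $\mathrm{Err}(w)$ for the expectation over $x$ of the error (2) of the prediction $\langle w,x\rangle$, and likewise for non-linear predictors.

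**Corollary 1.** *In the i.i.d. setting, run Algorithm 1 as in Theorem 1 with $T=n$, and return $\hat w=w_t$ for a uniformly random $t\in[n]$. Then $\mathbb E\,\mathrm{Err}(\hat w)\le C(\sqrt{vD/n}+D/n)$.*

The following lower bounds apply to all learners, whatever their running time and whether or not they predict linearly.

**Theorem 2.** *Let $R/\rho\ge10d$. For every online learner there is a non-adaptive instance satisfying Assumption 1 with*

$$\mathbb E\sum_{t=1}^T\mathrm{err}_t(\hat q_t)\ge c\min\big\{vT,\ \sqrt{vdT\log(R/\rho)}\big\}.$$

*For every learner that uses $n$ independent samples, there is an instance with $\mathbb E\,\mathrm{Err}\ge c\min\{v,\sqrt{vd/n}\}$.*

*Remark 5.* One of the two trivial rules $\hat q_t=\pm R\|x_t\|$ has error at most $\min\{\tau,1-\tau\}\le2v$ in every round. Use it when $vT<D$, and use Algorithm 1 otherwise. For $R/\rho\ge10\max\{d,T\}$, Theorems 1 and 2 then show that the online minimax error is

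$$\Theta\Big(\min\big\{vT,\ \sqrt{vdT\log(R/\rho)}\big\}\Big),$$

and that it is attained in polynomial time.

When the noise has some mass near zero, the quantile error controls the prediction error.

**Corollary 2.** *Let Assumption 1 hold. Suppose that for some $\alpha>0$ and some $\mathcal F_t$-measurable scales $s_t>0$, all unknown to the learner,*

$$P_t(y\le q_t^\star+u)\ge\tau+\alpha u/s_t,\qquad P_t(y<q_t^\star-u)\le\tau-\alpha u/s_t,\qquad\text{for }u\in[0,s_t].$$

*Then Algorithm 1, tuned as in Theorem 1, satisfies*

$$\frac1T\,\mathbb E\sum_{t=1}^T\min\Big\{1,\frac{(|\hat q_t-q_t^\star|-\rho_t)_+}{s_t}\Big\}\le\frac C\alpha\sqrt{\frac DT}.$$

*Remark 6.* For Gaussian or Cauchy noise of scale $s_t$, the parameter $\alpha$ is a universal constant. The typical error is then a vanishing fraction of the noise level *of the same round*, however much the levels differ. Next, suppose that the noise is symmetric and lies in a known interval $[-s,s]$ with probability at least $\alpha$. Adding independent uniform noise on $[-2s,2s]$ to the labels gives the hypothesis, with $s_t=s$ and parameter $\alpha/4$. Up to the logarithm, we recover the rate $s\sqrt{d/(\alpha^2T)}$ of d'Orsi et al. (2021) with no condition on the design, in truncated absolute error instead of root mean squared error.

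**Theorem 3.** *Let Assumption 1 hold, and suppose that $P_t(y<q_t^\star)\le\tau-\alpha$ and $P_t(y\le q_t^\star)\ge\tau+\alpha$ for some $\alpha>0$ and all $t$. With $\eta=\alpha/768$, Algorithm 1 satisfies*

$$\mathbb E\,\#\{t\in[T]:|\hat q_t-q_t^\star|>\rho_t\}\le CD/\alpha^2.$$

*Remark 7.* Theorem 3 covers both models of Example 2. For Massart noise, Diakonikolas, Park and Tzamos (2021) obtain exact recovery from a number of independent samples that is at least cubic in $d$. Our bound is linear in $d$ and allows adversarial covariates, but it contains $\log(RT/\rho)$.

With independent samples, this logarithm can be moved from the sample size to the running time.

**Theorem 4.** *In the i.i.d. setting, with $\|w^\star\|\le R$ and $\beta\in(0,1)$, Algorithm 2 (Appendix C.4) returns $\hat w$ such that, with probability at least $1-\beta$,*

$$\mathrm{Err}(\hat w)\le C\Big(\frac{d^7+d^5\log(1/\beta)}{n}\Big)^{1/4}.$$

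*Its expected running time is $\mathrm{poly}(n,d,\log(R/\rho))$.*

### 3.3 Beyond Exact Quantiles

**Assumption 2.** There are a fixed $w^\star\in\mathcal B_R$ and $\mathcal F_t$-measurable levels $\tau_t\in[0,1]$ such that $\langle w^\star,x_t\rangle$ is a $\tau_t$-quantile of $P_t$. Moreover, $\sum_{t=1}^T|\tau_t-\tau|\le Z$ almost surely, for a known $Z$.

A round with an arbitrary law $P_t$ contributes at most one to $Z$. For $\tau=1/2$, mixing symmetric noise with an arbitrary component of weight $p$ contributes at most $p/2$.

**Theorem 5.** *Let Assumption 2 hold. With $\eta=\min\{1/5,\,1/Z,\,\sqrt{D/(6vT)}\}$, Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^T\mathrm{err}_t(\hat q_t)\le C\big(\sqrt{vDT}+D(1+Z)\big).$$

## 4 Analytical Example

We show that minimizing the empirical pinball loss does not achieve these guarantees. Take $d=2$, $\tau=1/2$, $w^\star=0$, $R=1$ and $\rho=1/(4n)$. Let $x$ be uniform on $\{(0,1),(1,0),(1,1/n)\}$. The label is a uniform sign at the first point and zero at the other two.

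Let $S$ be the sum of the $n$ labels. With probability $1-\mathcal O(n^{-1/2})$ we have $|S|\ge2$. On the strip $|w_2|<1$, the terms of $\sum_i|y_i-\langle w,x_i\rangle|$ that come from the first point have total slope $-S$ in $w_2$. The sum of the remaining terms is $1$-Lipschitz in $w_2$. Hence, if $|S|\ge2$, every minimizer has $|w_2|\ge1$.

The predictions at the last two points then differ by at least $1/n$. One of them has absolute value at least $1/(2n)>\rho\|x\|$, so its quantile error is $1/2$. Thus classical quantile regression has $\mathrm{Err}\ge1/6$ with probability tending to one. On the same instance, Corollary 1 gives $\mathcal O(\sqrt{\log(n)/n})$.

## 5 Conclusion

We showed that linearity of a conditional quantile is enough for learning it in polynomial time, with no other condition on the noise or the covariates. In the online setting the rate is minimax optimal at fine resolutions. In the i.i.d. setting it is optimal up to the logarithm in $D$. Theorem 4 removes that logarithm at a slower rate, and we do not know whether $\mathcal O(\sqrt{d/n})$ with no dependence on $R/\rho$ is attainable efficiently. We also do not claim that the factor $D$ multiplying $Z$ in Theorem 5 is optimal. Finally, log-concave sampling is polynomial but costly, and a cheaper update with the same guarantee would be useful.

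# Appendix

## A Introduction

Appendix B collects the known results that we use. Appendix C proves the statements of Section 3 in the order in which they appear.

## B Useful Facts

**Fact 1.** *Let $U$ be a real log-concave random variable with mean zero and variance one. Then:*

1. *$\mathbb P(|U|\ge u)\le e^{1-u}$ for all $u$.*
2. *$\mathbb P(1/8\le U\le5)\ge1/5$.*
3. *$\mathbb Ee^{aU}\le1+6a^2$ for $|a|\le1/5$.*

*Proof.* Lovász and Vempala (2007, Lemmas 5.4, 5.5 and 5.7) show that $\mathbb P(U\ge0)\ge1/e$, that the density of $U$ is at most one, and that part 1 holds. Part 2 follows because $1/e-1/8-e^{-4}>1/5$. For part 3, Taylor's theorem gives $\mathbb Ee^{aU}\le1+\frac{a^2}2\mathbb E[U^2e^{|U|/5}]$. By part 1,

$$\mathbb E\big[U^2e^{|U|/5}\big]\le\int_0^\infty(2u+u^2/5)\,e^{1-4u/5}\,du<11.\qquad\square$$

**Fact 2** (Lovász and Vempala, 2006, 2007). *Let $V$ be convex and $\Lambda$-Lipschitz on $\mathcal B_R$. One can draw a point whose law is within total variation distance $\delta$ of the density proportional to $e^{-V}$ on $\mathcal B_R$, using $\mathrm{poly}(d,\log(2+\Lambda R),\log(1/\delta))$ operations and evaluations of $V$.*

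This applies to $\mu_t$ with $\Lambda=T/\rho$. Since log-concave marginals have exponential tails, $\mathrm{poly}(d,\log(1/\delta))$ draws suffice, with probability $1-\delta$, to estimate the covariance within a factor of two and the mean within $1/16$ in the Mahalanobis norm. The empirical mean and twice the empirical covariance then satisfy (3).

**Fact 3** (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14, with the bounded differences inequality). *Let $\mathcal H$ be a class of $[-1,1]$-valued functions whose subgraphs have VC dimension at most $k$. Let $f$ be a fixed $[-1,1]$-valued function. With probability at least $1-\beta$, the mean of $fh$ over $n$ independent samples is within $C\sqrt{(k+\log(1/\beta))/n}$ of its expectation, simultaneously for all $h\in\mathcal H$.*

**Fact 4** (Grötschel et al., 1988, Section 3.3). *For a unit vector $u$, the set $\{z\in\mathcal B_1:\langle u,z\rangle\le1/(2d)\}$ lies in an explicitly computable ellipsoid of volume at most $e^{-c/d}\,\mathrm{vol}(\mathcal B_1)$.*

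## C Missing Proofs

We drop the index $t$ when a single round is considered. Note that (3) gives

$$\sigma_t+\rho_t\le\lambda_t\le2\sigma_t+\rho_t\le32(\rho_t+\sigma_t/16).\tag{4}$$

Since $\ell$ is $1$-Lipschitz in $q$, we also have $|\Phi_t-\Phi_{t-1}|\le2R/\rho$ and $|m_t-q^\star_t|/\lambda_t\le2R/\rho$. All expectations below are therefore finite.

### C.1 Proof of Theorem 1

*Proof of Lemma 3.1.* Part 1 follows from $\chi\in[0,1]$, $\mathbb E_t\chi=\tau$ and $\chi^2\le\chi$.

For part 2, checking the cases $q\ge y$ and $q<y$ gives $b(q)=\ell(q;y)-\xi(q-y)$. Convexity and non-negativity are clear from the definition of $b$. Since $\chi=1$ when $y<q^\star$ and $\chi=0$ when $y>q^\star$, we have $b(q^\star)=0$. Subtracting the values at $q$ and $q^\star$ gives the identity.

For part 3, the two indicators in $\omega(q)$ have disjoint supports, so $\omega(q)\in[0,1]$. If $q-\rho_t\le q^\star$, then the first term of $\omega(q)$ vanishes and $P_t(y<q-\rho_t)\le\tau$. Otherwise $\chi$ vanishes outside $\{y<q-\rho_t\}$, and the first term equals $\mathbf 1\{y<q-\rho_t\}-\chi\ge0$. In both cases its mean is $(P_t(y<q-\rho_t)-\tau)_+$. In the same way, the second term has mean $(\tau-P_t(y\le q+\rho_t))_+$. The sum of these two means is (2). $\square$

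*Proof of Lemma 3.2.* The first claim is trivial if $\omega(\hat q)=0$, so let $\omega(\hat q)>0$. Suppose first that $y<\hat q-\rho_t$. Then $\omega(\hat q)=1-\chi>0$, which forces $y\ge q^\star$ and hence $\varsigma=1$. By (4),

$$b(\hat q+\sigma/16)=(1-\chi)(\hat q+\sigma/16-y)\ge\omega(\hat q)(\rho_t+\sigma/16)\ge\omega(\hat q)\lambda/32.$$

If instead $y>\hat q+\rho_t$, then $\omega(\hat q)=\chi>0$, so $y\le q^\star$ and $\varsigma=-1$. The same computation applies to $b(\hat q-\sigma/16)$. Thus $g\ge\omega(\hat q)/32$.

For the second claim, fix the label and draw $w\sim\mu_t$. Write $q=\langle w,x\rangle=m+\sigma U$. Marginals of log-concave densities are log-concave, so Fact 1 applies to $U$ and to $-U$. Put $a=-\eta\xi\sigma/\lambda$, so that $|a|\le1/5$. By the identity in Lemma 3.1, which holds for every $\theta\in[0,1]$,

$$e^{\Phi_t-\Phi_{t-1}}=e^{-\eta\xi(m-q^\star)/\lambda}\ \mathbb E_U\big[e^{aU}e^{-\eta b(q)/\lambda}\big].\tag{5}$$

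The event $\mathcal A=\{1/8\le\varsigma U\le5\}$ has probability at least $1/5$. On $\mathcal A$ we have $e^{aU}\ge1/e$ and, by (3), $\varsigma(q-\hat q)\ge\sigma/16$. So $q$ lies beyond $\hat q+\varsigma\sigma/16$, as seen from $q^\star$. Since $b$ is convex and minimized at $q^\star$, it follows that $b(q)/\lambda\ge g$ on $\mathcal A$. Using $b\ge0$ outside $\mathcal A$, and $1-e^{-u}\ge0.9u$ for $u\in[0,1/5]$, we get

$$\mathbb E_U\big[e^{aU}e^{-\eta b(q)/\lambda}\big]\le\mathbb E_Ue^{aU}-\frac{1-e^{-\eta g}}{5e}\le1+6a^2-\frac{\eta g}{16}.$$

Take logarithms in (5) and use $\log(1+u)\le u$. $\square$

*Proof of Lemma 3.3.* The value of $\Phi_0$ is immediate. Let $r=\rho/(RT)\le1$ and $\mathcal B^\star=(1-r)w^\star+r\mathcal B_R\subseteq\mathcal B_R$, so that $\mu_1(\mathcal B^\star)=r^d$. For $w\in\mathcal B^\star$ and every $s$,

$$|\langle w,x_s\rangle-q_s^\star|\le2\rho_s/T\le2\lambda_s/T.$$

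On $\mathcal B^\star$, the exponent in the definition of $\Phi_t$ is therefore at least $-2\eta\ge-1$. Consequently, for $0\le t\le T$,

$$\mu_{t+1}(\mathcal B^\star)\ge\frac{r^de^{-1}}{e^{\Phi_t-D}}=e^{-\Phi_t}.$$

In particular, $\Phi_t\ge0$. Moreover, every $w\in\mathcal B^\star$ satisfies $|\langle w,x_t\rangle-m_t|\ge|m_t-q_t^\star|-2\rho_t$. Fact 1 then gives

$$e^{-\Phi_{t-1}}\le\mu_t(\mathcal B^\star)\le\exp\big(1-(|m_t-q_t^\star|-2\rho_t)/\sigma_t\big).$$

Hence $|m_t-q_t^\star|\le2\rho_t+(1+\Phi_{t-1})\sigma_t\le(2+\Phi_{t-1})\lambda_t$. $\square$

*Proof of Theorem 1.* The quantities $m_t,\sigma_t,\lambda_t,q_t^\star,\hat q_t$ are $\mathcal F_t$-measurable. Lemmas 3.1 and 3.2 therefore give

$$\mathbb E_t[\Phi_t-\Phi_{t-1}]\le6v\eta^2-\frac\eta{512}\,\mathrm{err}_t(\hat q_t).\tag{6}$$

Sum over $t$, take expectations, and use $\Phi_0=D$ and $\Phi_T\ge0$. This yields

$$\mathbb E\sum_{t=1}^T\mathrm{err}_t(\hat q_t)\le512\Big(\frac D\eta+6v\eta T\Big)\le512\big(2\sqrt{6vDT}+5D\big),$$

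which proves part 1.

For part 2, let $J_t$ be the copy updated in round $t$, and let $e_t^k$ be the error of the prediction of copy $k$. Let $\Phi_t^k$ be the potential of copy $k$, formed from its own updates. Define

$$N_t^k=\sum_{s\le t}\mathbf 1\{J_s=k\},\qquad S_t^k=\sum_{s\le t}\mathbf 1\{J_s=k\}e_s^k,$$

$$Y_t^k=\Phi_t^k+\frac{\eta S_t^k}{512}+6v\eta^2(N-N_t^k).$$

Each $Y^k$ starts at $Y_0=D+6v\eta^2N$. Stop $Y^k$ as soon as $N_t^k=N$ or $Y_t^k\ge256Y_0$, and call copy $k$ *bad* if the stopped process reaches $256Y_0$. By Lemma 3.3, the stopped processes are non-negative.

In round $t$, only $Y^{J_t}$ can change. Since $J_t$ is independent of $(\mathcal F_t,y_t)$, inequality (6) shows that this change has non-positive mean given $\mathcal F_t$ and $J_t$. Hence $\prod_{k\in I}Y_t^k$ is a non-negative supermartingale for every $I\subseteq[K]$. By Markov's inequality, all copies in $I$ are bad with probability at most $256^{-|I|}$. A union bound over $I$ shows that at least $K/4$ copies are bad with probability at most $2^K256^{-K/4}=2^{-K}$.

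We use two more estimates for each copy $k$. First, $\mathbb Ee^{N_T^k}\le e^{(e-1)T/K}$, so $\mathbb P(N_T^k>N)\le e^{-K}$. Second, $e_t^k\in[0,1]$ implies

$$\mathbb E_t\exp\big(-\mathbf 1\{J_t=k\}e_t^k\big)\le\exp\big(-e_t^k/(2K)\big).$$

So $\exp\big(\sum_{s\le t}e^k_s/(2K)-S^k_t\big)$ is a supermartingale, and $\sum_te_t^k\le2K(S_T^k+K)$ except with probability $e^{-K}$.

The total failure probability is at most $2^{-K}+2Ke^{-K}\le3\cdot2^{-K/2}\le\beta/2$. The remaining $\beta/2$ covers the sampler, as in Remark 1. Outside these events, every copy that is not bad satisfies

$$S_T^k\le CY_0/\eta\le C(\sqrt{vDN}+D),\qquad\text{and hence}\qquad\sum_{t=1}^Te_t^k\le C\big(\sqrt{vDTK}+K(D+K)\big).$$

Finally, $\mathrm{err}_t$ is non-increasing to the left of $q_t^\star$ and non-decreasing to its right. So in each round, more than $K/2$ copies have error at least that of the median, and at least $K/4$ of these are not bad. Therefore $\mathrm{err}_t(\hat q_t)\le\frac4K\sum_{k\text{ not bad}}e_t^k$. Summing over $t$ proves part 2. $\square$

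*Proof of Corollary 1.* The vector $w_t$ is independent of $x_t$, so $\mathbb E\,\mathrm{Err}(w_t)=\mathbb E\,\mathrm{err}_t(\hat q_t)$. Average over $t$ and apply Theorem 1. $\square$

*Proof of Corollary 2.* Suppose that $q-\rho_t=q_t^\star+u$ with $u>0$. Then

$$P_t(y<q-\rho_t)\ge\sup_{0\le u'<u}P_t(y\le q_t^\star+u')\ge\tau+\alpha\min\{1,u/s_t\}.$$

The other side is analogous, so $\mathrm{err}_t(q)\ge\alpha\min\{1,(|q-q_t^\star|-\rho_t)_+/s_t\}$ for all $q$. The expected cumulative error is at most $C\sqrt{DT}$. This follows from Theorem 1 if $D\le T$, and from $\mathrm{err}_t\le1$ otherwise. $\square$

### C.2 Proof of Theorem 2

The construction is a nested sequence of coin problems, as in noisy binary search (Karp and Kleinberg, 2007).

Consider an interval of length greater than $6\rho$, and let $z_1<z_2<z_3<z_4$ be its endpoints and trisection points. For $0<\epsilon\le v/4$, define two laws on these four points by the probability vectors

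$$P^{\mathrm L}=(\tau,\ \epsilon,\ \epsilon,\ 1-\tau-2\epsilon),\qquad P^{\mathrm R}=(\tau-2\epsilon,\ \epsilon,\ \epsilon,\ 1-\tau).$$

Every point of the left third is a $\tau$-quantile of $P^{\mathrm L}$, and every point of the right third is a $\tau$-quantile of $P^{\mathrm R}$. The midpoint is more than $\rho$ away from $z_2$ and $z_3$. So, for a unit covariate, a prediction at or above the midpoint has error at least $\epsilon$ under $P^{\mathrm L}$. A prediction below the midpoint has error at least $\epsilon$ under $P^{\mathrm R}$. Bounding the divergence by the $\chi^2$-distance gives

$$\mathrm{KL}(P^{\mathrm R}\,\|\,P^{\mathrm L})\le\frac{4\epsilon^2}\tau+\frac{4\epsilon^2}{1-\tau-2\epsilon}\le\frac{8\epsilon^2}v.\tag{7}$$

Let $J$ be the largest integer with $3^J<R/(\rho\sqrt d)$. Since $R/\rho\ge10d$, we have $J\ge\frac12\log_3(R/\rho)\ge1$. Draw independent uniform bits $B_{i,j}\in\{\mathrm L,\mathrm R\}$ for $i\in[d]$ and $j\in[J]$. Put $I_{i,1}=[-R/\sqrt d,R/\sqrt d]$, and let $I_{i,j+1}$ be the left or right third of $I_{i,j}$, according to $B_{i,j}$. For $j\le J$, the interval $I_{i,j}$ has length greater than $6\rho$. Let $w_i^\star$ be the midpoint of $I_{i,J+1}$, so that $w^\star\in\mathcal B_R$.

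Split time into blocks of length $n_0=\lceil T/(dJ)\rceil$, indexed by $(i,j)$ in lexicographic order, and stop after $T$ rounds. In block $(i,j)$, the covariate is the $i$-th standard basis vector. The labels follow $P^{B_{i,j}}$ on $I_{i,j}$, with $\epsilon=\frac14\min\{v,\sqrt{v/n_0}\}$. Assumption 1 holds for every choice of the bits.

Fix a round, and condition on the bits of all earlier blocks. This determines the current interval. The learner's observations depend on the current bit only through at most $n_0$ labels. By (7), their laws under the two values of the bit have divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The prediction is thus on the wrong side of the midpoint with probability at least $1/4$.

The expected cumulative error is therefore at least $T\epsilon/4$, and some fixed choice of the bits attains this average. If $T\le dJ$, then $n_0=1$ and $\epsilon=v/4$. Otherwise $n_0\le2T/(dJ)$. Both cases give the first claim.

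For independent samples, use only the bits $B_{i,1}$, let $x$ be uniform on the basis vectors, and take $\epsilon=\frac14\min\{v,\sqrt{vd/n}\}$. Changing one bit changes the law of the sample by divergence at most $(n/d)\,8\epsilon^2/v\le1/2$. As above, the expected error at each basis vector is at least $\epsilon/4$. $\square$

### C.3 Proof of Theorem 3

Put $h=|\hat q-q^\star|+\sigma/16$ and $\kappa=\min\{1,h/\lambda\}$. Let $\psi$ be the one-sided derivative of $b$ at $q^\star$ in the direction $\varsigma$. It equals $\mathbf 1\{y\le q^\star\}-\chi$ if $\varsigma=1$, and $\chi-\mathbf 1\{y<q^\star\}$ if $\varsigma=-1$. In both cases $\psi\in[0,1]$, and $\mathbb E_t\psi\ge\alpha$ by hypothesis.

By convexity, $b(q^\star+\varsigma h)\ge\psi h$. Hence $g\ge\psi\kappa$ and $\mathbb E_tg\ge\alpha\kappa$. Also, $\sigma^2/\lambda^2\le\sigma/\lambda\le16\kappa$ and $v\le1/4$. Lemmas 3.1 and 3.2 now give

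$$\mathbb E_t[\Phi_t-\Phi_{t-1}]\le24\eta^2\kappa_t-\frac{\eta\alpha\kappa_t}{16}=-\frac{\eta\alpha\kappa_t}{32}.$$

By Lemma 3.3, $\mathbb E\sum_t\kappa_t\le32D/(\eta\alpha)$. If $|\hat q_t-q_t^\star|>\rho_t$, then $\kappa_t\ge1/32$ by (4), and the theorem follows. $\square$

### C.4 Proof of Theorem 4

The method is an ellipsoid algorithm on rescaled examples. Related schemes were developed for noisy halfspaces by Cohen (1997). Diakonikolas, Kane and Tzamos (2021) use rescaling to make the sample size for that problem independent of precision. Here the current ellipsoid supplies the rescaling, and a random query point supplies the margin.

Let $\nu=C_0\sqrt{(d^2+\log(2/\beta))/n}$, where $C_0\ge1$ is a large universal constant. We may assume $\nu\le1/4$, since otherwise the claimed bound is trivial. Put $\gamma=\sqrt\nu\,d^{-1/4}\le1/2$.

> **Algorithm 2** Normalized cutting planes
>
> Maintain an ellipsoid $\mathcal E=\{w_0+A^\top z:\|z\|\le1\}$, starting from $\mathcal B_{2R}$. Repeat:
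> 1. Draw $z$ uniformly from $\mathcal B_{1/(4d)}$ and set $w=w_0+A^\top z$. Call $i\in[n]$ *close* if $|y_i-\langle w,x_i\rangle|\le2\gamma\|Ax_i\|$. Redraw until at most $32\gamma d^{3/2}n$ indices are close.
> 2. With $L_i=(\|Ax_i\|^2+\rho^2\|x_i\|^2)^{1/2}$, compute
> $$G=\frac1n\sum_{i=1}^n\big(\mathbf 1\{y_i\le\langle w,x_i\rangle\}-\tau\big)\frac{Ax_i}{L_i}.$$
> 3. If $\|G\|\le12d\nu$ or $\mathrm{vol}(\mathcal E)<\mathrm{vol}(\mathcal B_{\nu\rho})$, return $w$.
> 4. Otherwise, replace $\mathcal E$ by the ellipsoid from Fact 4 that contains $\{w_0+A^\top z':\|z'\|\le1,\ \langle G,z'\rangle\le\|G\|/(2d)\}$.

*Running time.* Every one-dimensional marginal of the uniform law on $\mathcal B_r$ has density at most $\sqrt d/r$. A given index is therefore close with probability at most $16\gamma d^{3/2}$. By Markov's inequality, each draw in step 1 is accepted with probability at least $1/2$. By Fact 4 and the volume test, there are $\mathcal O(d^2\log(2R/(\nu\rho)))$ cuts.

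*Uniform convergence.* Define $\chi_i,\xi_i,\omega_i$ as in Section 3.1, with $\theta_i$ a function of $x_i$. Let $\mathcal H$ consist of the functions $x\mapsto\langle a,x\rangle/\|x\|_Q$, where $Q\succ0$ and $aa^\top\preceq Q$. These take values in $[-1,1]$.

Whether $(x,u)$ lies in the subgraph of such a function is determined by the signs of $u$, of $\langle a,x\rangle$, and of $\langle a,x\rangle^2-u^2x^\top Qx$. Each of these three functions lies in a fixed linear space of dimension $\mathcal O(d^2)$, so the subgraphs have VC dimension $\mathcal O(d^2)$. The two indicators in $\omega_i(\langle w,x_i\rangle)$ are halfspaces in $(x_i,y_i,\|x_i\|)$. By Fact 3 and Lemma 3.1, with probability at least $1-\beta$,

$$\sup_{h\in\mathcal H}\Big|\frac1n\sum_i\xi_ih(x_i)\Big|\le\nu,\qquad\sup_w\Big|\frac1n\sum_i\omega_i(\langle w,x_i\rangle)-\mathrm{Err}(w)\Big|\le\nu.\tag{8}$$

We work on this event.

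*The cuts are valid.* We show by induction that $\mathcal E\supseteq w^\star+\mathcal B_{\nu\rho}$. This holds initially. Suppose that it holds now, and write $w^\star=w_0+A^\top z^\star$, so that $\|z-z^\star\|\le2$. Define

$$\Delta_i=\big(\mathbf 1\{y_i\le\langle w,x_i\rangle\}-\chi_i\big)\frac{\langle w-w^\star,x_i\rangle}{L_i}.$$

The first factor is non-negative when $\langle w,x_i\rangle>q_i^\star$, and non-positive when $\langle w,x_i\rangle<q_i^\star$. So $\Delta_i\ge0$. Apply (8) with $a=A^\top(z-z^\star)/2$ and $Q=A^\top A+\rho^2I$, to get

$$\langle G,z-z^\star\rangle\ge\frac1n\sum_i\Delta_i-2\nu\ge-2\nu.\tag{9}$$

Let $w'=w_0+A^\top z'$ be within $\nu\rho$ of $w^\star$. Since $L_i\ge\rho\|x_i\|$, we have $|\langle G,z'-z^\star\rangle|\le\nu$. If a cut is made, then $\|G\|>12d\nu$, and hence

$$\langle G,z'\rangle\le\langle G,z\rangle+3\nu\le\frac{\|G\|}{4d}+3\nu\le\frac{\|G\|}{2d}.$$

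So $w'$ survives the cut. This completes the induction. It also shows that the volume test is never triggered, so the algorithm stops with $\|G\|\le12d\nu$.

*The output is accurate.* At termination, (9) gives $\frac1n\sum_i\Delta_i\le2\|G\|+2\nu\le26d\nu$. Write $\omega_i=\omega_i(\langle w,x_i\rangle)$ and $r_i=|y_i-\langle w,x_i\rangle|$.

Suppose that $\omega_i>0$. As in the proof of Lemma 3.2, $y_i$ then lies between $q_i^\star$ and $\langle w,x_i\rangle$, and $r_i>\rho\|x_i\|$. The first factor of $\Delta_i$ has absolute value $\omega_i$, so $\Delta_i\ge\omega_ir_i/L_i$. If in addition $i$ is not close, then

$$L_i\le\|Ax_i\|+\rho\|x_i\|\le\frac{r_i}{2\gamma}+r_i\le\frac{r_i}\gamma,$$

and so $\Delta_i\ge\gamma\omega_i$. Bounding $\omega_i$ by one on the close indices and using (8), we conclude that

$$\mathrm{Err}(w)\le\nu+32\gamma d^{3/2}+\frac{26d\nu}\gamma\le59\,d^{5/4}\sqrt\nu.$$

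Substituting the value of $\nu$ gives the theorem. $\square$

### C.5 Proof of Theorem 5

Put $\zeta_t=|\tau_t-\tau|$. Choose $\theta_t$ so that $\mathbb E_t\chi_t=\tau_t$, and keep the definition $\xi_t=\chi_t-\tau$. Then $|\mathbb E_t\xi_t|=\zeta_t$ and

$$\mathbb E_t\xi_t^2\le\tau_t-2\tau\tau_t+\tau^2\le v+\zeta_t.$$

The proof of Lemma 3.1 shows that $\mathbb E_t\omega_t(q)$ is the distance from $\tau_t$ to the interval in (2). It is therefore at least $\mathrm{err}_t(q)-\zeta_t$. Let $V_t=2+\Phi_t\ge0$. By Lemmas 3.2 and 3.3, and since $6\eta+1/512\le2$,

$$\mathbb E_tV_t\le(1+\eta\zeta_t)V_{t-1}+6v\eta^2+2\eta\zeta_t-\frac\eta{512}\,\mathrm{err}_t(\hat q_t).$$

The discount factor $\Pi_t=\prod_{s\le t}(1+\eta\zeta_s)^{-1}$ is $\mathcal F_t$-measurable. It lies in $[1/e,1]$ because $\eta Z\le1$. Multiplying by $\Pi_t$ gives

$$\mathbb E_t[\Pi_tV_t]\le\Pi_{t-1}V_{t-1}+6v\eta^2+2\eta\zeta_t-\frac\eta{512e}\,\mathrm{err}_t(\hat q_t).$$

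Summing over $t$, and using $V_0=D+2$ and $V_T\ge0$, we obtain

$$\mathbb E\sum_{t=1}^T\mathrm{err}_t(\hat q_t)\le512e\Big(\frac{D+2}\eta+6v\eta T+2Z\Big).$$

The stated choice of $\eta$ gives the theorem. $\square$
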